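# Splitting and Similarity of Bounded Order Determine Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract**—Combinatorial learning theory attributes overfitting to two effects, the splitting of a set of predictors into error levels and the similarity of the predictors. It leaves open whether finer effects exist. This question is answered here for arbitrary error matrices, when the training and test samples have comparable lengths. Error levels and pairwise distances determine every penalized maximum of the deviation of error rates, up to a constant factor in the deviation. The main theorem states that the joint errors of $r$ predictors at a time reduce this factor to $1+\eta$. The order $r$ does not depend on the sample length, the number of predictors, or the VC dimension. As a consequence, the same data determine the probability of overfitting of empirical risk minimization, up to an arbitrarily small tolerance. No finite order determines it exactly.

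*Key words:* probability of overfitting, empirical risk minimization, splitting, similarity, comparison inequalities, entropy of a learning algorithm, Kadison–Singer theorem.

## 1. INTRODUCTION

It is not known in general which features of a set of predictors govern its overfitting on a given task. Vorontsov [17] singled out two of them: *splitting*, the distribution of the predictors over error levels, and *similarity*, the overlap of their errors. He computed the probability of overfitting for six model sets and asked whether overfitting also involves finer phenomena.

The aim of this paper is to answer that question for all sets of predictors. We say that two error matrices are *$r$-similar* if every group of at most $r$ predictors has the same number of common errors in both. Order 1 records splitting, and order 2 adds the Hamming distances. We prove three statements for training and test samples of comparable lengths.

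1. Order 2 determines the penalized maxima of the deviation of error rates up to a constant factor in the deviation. Making predictors more similar cannot increase these maxima beyond that factor.
2. For every $\eta>0$, some fixed order reduces the factor to $1+\eta$. A fixed order also determines the probability of overfitting to within $\eta$, if a relative tolerance $\eta$ is allowed.
3. For every $r$, there are $r$-similar matrices on which exact empirical risk minimization (ERM) overfits with probabilities close to 1 and to 0.

The second statement is the main result. The overfitting of an arbitrarily large set is decided, to any prescribed accuracy, by its subsets of bounded size.

Earlier exact results concern particular families, such as multidimensional grids [3] and threshold rules [8]. For general families, splitting and similarity have been used in upper bounds [18, 12]. Local entropy describes worst-case rates under bounded noise, up to constants and under regularity conditions [19]. For an individual matrix, the strongest tool is the Bednorz–Latała theorem [2], from which the unpenalized case of the first statement can be deduced. That theorem loses an unspecified constant factor and says nothing about accuracy $1+\eta$. Gaussian approximation [5] can reach such accuracy, but only when the logarithm of the number of predictors is small relative to the variances. It therefore does not cover chains, layers, or intervals of a Boolean cube. To our knowledge, no result of the second type was known without restrictions on the matrix.

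There was reason to expect the opposite answer. For a training sample of one object, the problem contains approximate inclusion–exclusion, which for $n$ sets requires intersections of order about $\sqrt n$ [11]. Bounded order suffices only because a fixed fraction of the objects is used for training.

Section 3 bounds the entropy of a learning algorithm by its overfitting. This allows a maximum to be smoothed at no cost in the number of predictors (Section 4), and the first statement follows (Section 5). Section 6 gives a method for replacing one matrix by another, block by block. The main theorems are proved in Section 7, and their limits are shown in Section 8.

## 2. OVERFITTING AND SIMILARITY OF ORDER $r$

We use the framework of [17]. Let $\mathbb X=\{x_1,\dots,x_L\}$ be a general sample, $A$ a finite set of predictors, and $I(a,x)\in\{0,1\}$ the error indicator. Rows of the error matrix correspond to objects and columns to predictors. Repeated rows and columns are allowed. Let $m(a)$ be the number of errors of $a$ on $\mathbb X$, and let $\rho(a,b)$ be the Hamming distance between two columns.

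The training sample $X$ is a uniformly random subset of $l$ objects. The test sample $\bar X$ consists of the other $k=L-l$ objects. Throughout, $p_0\in(0,1/2]$ is fixed and

$$p_0\le p=l/L\le 1-p_0 .$$

Let $\nu(a,X)$ be the error rate of $a$ on $X$, and let $\delta(a)=\nu(a,\bar X)-\nu(a,X)$. The *probability of overfitting* of a learning algorithm $\mu$ is $Q_\varepsilon=\mathsf P[\delta(\mu X)\ge\varepsilon]$.

For a penalty $u\colon A\to\mathbb R$ and $\theta\ge0$, put

$$\Phi(\theta,u)=\mathsf E\max_{a\in A}\bigl(\theta\delta(a)-u(a)\bigr).$$

Since $\mathsf E\delta(a)=0$ and $|\delta(a)|\le 1$, this function of $\theta$ is convex, nondecreasing, and 1-Lipschitz. The value $\Phi(1,0)$ is the expected uniform deviation, studied as permutational Rademacher complexity in [16]. Penalties localize it, as in [9]. In particular,

$$\delta(a)-\frac{m(a)}k=-\frac Lk\,\nu(a,X),\tag{1}$$

so ERM maximizes $\delta(a)-e(a)$, where $e(a)=(m(a)-\min_b m(b))/k$.

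Let $I'$ be a second error matrix with the same $A$ and $L$. Its characteristics are marked by a prime.

**Definition.** The matrices $I$ and $I'$ are *$r$-similar* if, for every $A_0\subseteq A$ with $|A_0|\le r$,

$$\sum_{i=1}^L\prod_{a\in A_0}I(a,x_i)=\sum_{i=1}^L\prod_{a\in A_0}I'(a,x_i).$$

Equivalently, every polynomial of degree at most $r$ on $\mathbb R^A$ has the same sum over the rows of both matrices. Adding an error-free predictor to both preserves this property.

**Remark 1.** If $r\ge L$, then $r$-similar matrices coincide up to the order of rows. To see this, cancel equal rows in pairs and suppose that a row of $I$ remains. For each remaining row of $I'$, choose a predictor on which the two rows differ. A product of the corresponding factors $I(a,\cdot)$ or $1-I(a,\cdot)$ has a positive sum over the remaining rows of $I$ and zero sum over those of $I'$. This is a contradiction.

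## 3. THE ENTROPY OF A LEARNING ALGORITHM

Fix $u$ and an ordering of $A$. In this section, $\mu X$ is the first maximizer of $\delta(a)-u(a)$, and $P_a=\mathsf P[\mu X=a]$. Low entropy is known to imply small overfitting [15]. For these algorithms a converse holds. It is a relative of the edge-isoperimetric inequality [7].

**Lemma 1.** *For every error matrix and every penalty,*

$$\sum_a P_a\ln\frac1{P_a}\le (2\ln2)\,L\;\mathsf E\,\delta(\mu X).$$

**Proof.** Choose $x\in X$ and $\bar x\in\bar X$ uniformly, and let $X^*$ be obtained from $X$ by exchanging them. Put $\Delta(a)=I(a,\bar x)-I(a,x)$. Then $\mathsf E\Delta(\mu X)=\mathsf E\delta(\mu X)$. The triples $(X^*,\bar x,x)$ and $(X,x,\bar x)$ have the same law, so $\mathsf E\Delta(\mu X^*)=-\mathsf E\delta(\mu X)$.

The exchange subtracts $\frac{L}{lk}\Delta(a)$ from the objective. If $\mu X^*\ne\mu X$, one of the two optimality inequalities between these predictors is strict. Adding them gives $\Delta(\mu X)>\Delta(\mu X^*)$. Both sides are integers, and hence

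$$\mathsf P[\mu X^*\ne\mu X]\le\mathsf E\bigl(\Delta(\mu X)-\Delta(\mu X^*)\bigr)=2\,\mathsf E\delta(\mu X).\tag{2}$$

Now list the objects in an independent random order, and reveal one by one whether they belong to $X$. By the chain rule, the entropy of $\mu X$ is the sum, over the $L$ steps, of the conditional mutual information between $\mu X$ and the revealed bit.

Condition on the order and on the earlier bits. If all remaining objects lie on one side of the partition, the step contributes nothing. Otherwise, exchange the current object with a uniformly chosen later object from the opposite side. This couples the two conditional laws of $X$ that correspond to the two values of the bit. The probability $t$ that the exchange alters $\mu X$ is the same for both values. Thus the two conditional laws of $\mu X$ share a component of mass $1-t$, and the mutual information is at most $t\ln2$.

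Given $X$ and the event that an exchange takes place, the exchanged pair is uniform on $X\times\bar X$ by symmetry. So the average contribution of each step is at most $\mathsf P[\mu X^*\ne\mu X]\ln 2$. Apply (2). ∎

Let $D$ be the random vector with coordinates $D_a=L\delta(a)$.

**Lemma 2.** *For every $\beta>0$,*

$$\beta L\,\Phi(1,u)\le\mathsf E\ln\sum_aP_a\exp\bigl((\beta+\tfrac32)D_a-\beta Lu(a)\bigr).$$

**Proof.** Keep only the term $a=\mu X$. By Lemma 1 and $2\ln2<3/2$, we have $\mathsf E(\ln P_{\mu X}+\frac32D_{\mu X})\ge0$. ∎

## 4. THE METHOD OF SMOOTH MAXIMA

A *smooth maximum* is a function $F(z)=\ln\sum_aw_ae^{z_a}$ on $\mathbb R^A$, where the weights $w_a\ge0$ are not all zero. For integrable random vectors, write $U\preceq U'$ if $\mathsf EF(U)\le\mathsf EF(U')$ for every smooth maximum. **In every sum of random vectors or variables below, the summands are independent.**

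A translate of a smooth maximum is a smooth maximum. Hence $\preceq$ is preserved when the same independent vector is added to both sides. By convexity, $U\preceq U+U'$ when $U'$ is centered, and $\theta U\preceq\theta'U$ when $U$ is centered and $0\le\theta\le\theta'$.

The *centered rows* are $v_i=(I(a,x_i)-m(a)/L)_{a\in A}$. They lie in $[-1,1]^A$ and sum to zero. For a collection $H$ of rows and a random variable $Y$, put

$$Y[H]=\sum_{v\in H}Y_v\,v,$$

where the $Y_v$ are independent copies of $Y$. We write $Y[I]$ when all centered rows of $I$ are used. The letter $g$ denotes a standard normal variable. The letter $\xi$ denotes a variable equal to $-1/p$ with probability $p$ and to $1/(1-p)$ otherwise. Thus $\mathsf E\xi=0$ and $1\le|\xi|\le1/p_0$.

**Lemma 3.** *Let $N$ be binomial with parameters $(L,p)$ and independent of $D$. Put*

$$c_L=1-\tfrac12\sqrt{L/(lk)}>\tfrac14,\qquad \Theta=\max\{N/l,\ (L-N)/k\}\le 1/p_0 .$$

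*Then $\mathsf E\Psi(c_LD)\le\mathsf E\Psi(\xi[I])\le\mathsf E\Psi(\Theta D)$ for every convex function $\Psi$ on $\mathbb R^A$.*

**Proof.** Obtain a set $\tilde X$ of size $N$ by adding uniformly chosen objects to $X$ or deleting them from it. We have $D=-\frac1{p(1-p)}\sum_{x_i\in X}v_i$. The same expression for $\tilde X$, denoted by $\tilde D$, has the law of $\xi[I]$. Since the rows sum to zero,

$$\mathsf E(\tilde D\mid X,N)=\min\{N/l,(L-N)/k\}\,D,\qquad\mathsf E(\Theta D\mid\tilde X)=\tilde D.$$

The mean of the minimum is $1-\frac{L}{2lk}\mathsf E|N-l|$, which is at least $c_L$ because $N$ has variance $lk/L$. Both claims follow from Jensen's inequality. ∎

Given $F$ and $z$, let $\pi_a$ be the probability weights proportional to $w_ae^{z_a}$. Let $\operatorname{Var}_z(v)$ be the variance of the coordinates of $v$ under these weights. For a row $v$, the function $f(y)=F(z+yv)$ has $f''(y)=\operatorname{Var}_{z+yv}(v)$. Its third derivative is the corresponding third central moment, so $|f'''|\le2f''$.

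Let $\mathcal C$ be the class of smooth convex functions satisfying $|f'''|\le2f''$. This is the generalized self-concordance of [1]. For $f\in\mathcal C$,

$$e^{-2|y|}f''(t)\le f''(t+y)\le e^{2|y|}f''(t).\tag{3}$$

If $\mathsf Ef(Y)\le\mathsf Ef(Y')$ for all $f\in\mathcal C$, then replacing the variables one at a time gives $Y[H]\preceq Y'[H]$.

**Lemma 4.** *Let $Y$ and $Y'$ be centered, nondegenerate, and each either bounded or normal.*

*(i) $Y[H]\preceq CY'[H]$, where $C=\max\{1,\ \mathsf EY^2e^{2|Y|}/\mathsf EY'^2e^{-2|Y'|}\}$.*

*(ii) If $1\le|Y|\le b$ and $\theta>1$, then $Y[H]+\tau g[H]\preceq\theta Y[H]$ for some $\tau=\tau(b,\theta)\in(0,1]$.*

**Proof.** By (3), $\mathsf Ef(Y)-f(0)\le\frac12f''(0)\mathsf EY^2e^{2|Y|}$. By convexity and (3),

$$\mathsf Ef(CY')-f(0)\ge C\bigl(\mathsf Ef(Y')-f(0)\bigr)\ge\tfrac C2f''(0)\,\mathsf EY'^2e^{-2|Y'|}.$$

This proves (i). For (ii), compare the two estimates

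$$\mathsf Ef(Y+\tau g)-\mathsf Ef(Y)\le\tfrac12\tau^2e^{2b}f''(0)\,\mathsf Eg^2e^{2|g|},$$

$$\mathsf Ef(\theta Y)-\mathsf Ef(Y)\ge(\theta-1)\,\mathsf EY\bigl(f'(Y)-f'(0)\bigr)\ge(\theta-1)e^{-2b}f''(0).\qquad∎$$

## 5. PAIRWISE SIMILARITY

The increment of the Gaussian vector $g[I]$ between predictors $a$ and $b$ has variance

$$\bar\rho(a,b)=\rho(a,b)-\bigl(m(a)-m(b)\bigr)^2/L .$$

This quantity involves only splitting and pairwise similarity.

**Theorem 1.** *There are constants $C_1,C_2$, depending only on $p_0$, such that the functional*

$$\Gamma(u)=\frac1L\max_{w}\ \mathsf E\ln\sum_aw_a\exp\bigl(C_1\,g[I]_a-Lu(a)\bigr),$$

*where $w$ ranges over probability vectors on $A$, satisfies*

$$\Phi(1,u)\le\Gamma(u)\le\Phi(C_2,u)$$

*for every error matrix and every penalty. For fixed $L$ and $u$, the value $\Gamma(u)$ depends only on $\bar\rho$ and is nondecreasing in it. In particular, $\bar\rho\le\bar\rho'$ implies $\Phi(1,u)\le\Phi'(C_2,u)$.*

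**Proof.** Lemmas 3 and 4(i) give, with constants depending only on $p_0$,

$$\tfrac52D\preceq10\,\xi[I]\preceq C_1g[I]\preceq p_0C_2\,\xi[I]\preceq C_2D .$$

The first inequality of the theorem follows from Lemma 2 with $\beta=1$. The second follows from $\ln\sum_aw_ae^{z_a}\le\max_az_a$.

For monotonicity we use the interpolation in [4]. Gaussian integration by parts gives

$$\frac{d}{dt}\,\mathsf EF\bigl(\sqrt{1-t}\,g[I]+\sqrt t\,g[I']\bigr)=\frac14\,\mathsf E\sum_{a,b}\pi_a\pi_b\bigl(\bar\rho'(a,b)-\bar\rho(a,b)\bigr).$$

This is nonnegative when $\bar\rho\le\bar\rho'$. ∎

## 6. BLOCKWISE REPLACEMENT OF OBJECTS

A Gaussian intermediary loses a constant factor, so we now compare two matrices directly. Poisson noise can be moved gradually from one collection of rows to another, but a two-valued variable cannot be divided in this way. We therefore borrow Poisson noise on a small block of rows, which makes the total noise on that block nearly Poisson. We move the total to a block of the other matrix, recover the borrowed noise, and use it again.

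Let $I$ and $I'$ be $r$-similar, with $r\ge2$. Cancel equal centered rows in pairs, and call the remaining collections $R$ and $R'$. No row of $R$ equals a row of $R'$. For a polynomial $q$ of degree at most $r/2$, put

$$\|q\|^2=\sum_{v\in R}q(v)^2=\sum_{v\in R'}q(v)^2 .$$

The vectors $g[R]$ and $g[R']$ have the same law. Let $G$ denote a vector with this law.

We need the following theorem of Marcus, Spielman, and Srivastava [13, Corollary 1.5]. *If vectors $z_i$ in a finite-dimensional Euclidean space satisfy $\sum_iz_iz_i^{\mathsf T}=\mathrm{Id}$ and $\|z_i\|^2\le\lambda$, then they can be partitioned into $J$ groups so that, in each group, $\|\sum z_iz_i^{\mathsf T}\|\le(J^{-1/2}+\lambda^{1/2})^2$.*

**Lemma 5.** *Let $d,J$ be positive integers and let $\lambda,\kappa>0$. If $r$ is large enough in terms of these four numbers, then:*

*(i) $q(v)^2\le\lambda\|q\|^2$ for all $v\in R\cup R'$ and all $q$ of degree at most $d$;*

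*(ii) there are partitions $R=R_1\sqcup\dots\sqcup R_J$ and $R'=R'_1\sqcup\dots\sqcup R'_J$ in which every block $H$ satisfies*

$$\Bigl|\sum_{v\in H}q(v)^2-\frac1J\|q\|^2\Bigr|\le\kappa\|q\|^2\qquad(\deg q\le d).\tag{4}$$

**Proof.** Decrease $\lambda$ so that $2\sqrt{J\lambda}+J\lambda\le\kappa$. Choose an integer $t\ge1$ with $4^{t-1}\ge1/\lambda$, and let $r\ge4/\lambda+2td$.

Suppose that (i) fails. By symmetry and scaling, we may assume that $q(v_0)=1$ for some $v_0\in R$ and that $\|q\|^2<1/\lambda$. Fewer than $4/\lambda$ rows of $R'$ have $|q|>1/2$. Separate each of them from $v_0$ by one predictor, as in Remark 1. This gives a polynomial $\chi$ of degree less than $4/\lambda$ that takes only the values 0 and 1 on rows, equals 1 at $v_0$, and vanishes on those rows of $R'$. Then

$$\sum_{R}\chi q^{2t}\ge1,\qquad\sum_{R'}\chi q^{2t}\le4^{1-t}\|q\|^2<1,$$

which contradicts $r$-similarity.

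For (ii), consider the Euclidean space of polynomials of degree at most $d$, modulo those of norm zero. Evaluation at the rows of $R$ is represented by vectors $z_v$ with $\sum z_vz_v^{\mathsf T}=\mathrm{Id}$. By (i), $\|z_v\|^2\le\lambda$. The quoted theorem gives blocks with

$$\sum_Hq^2\le\bigl(1/J+2\sqrt{\lambda/J}+\lambda\bigr)\|q\|^2 .$$

Subtracting these bounds for the other $J-1$ blocks from $\|q\|^2$ gives the lower bound in (4). The same argument applies to $R'$. ∎

A *Poisson variable of type $(B,S)$* is a variable $\zeta=\sum_{j=1}^Bj(N_j-\mathsf EN_j)$, where the $N_j$ are independent Poisson variables with means $c_j/j^2$ and $\sum_jc_j\le S$. The next proof uses a Poisson interpolation of the kind familiar from diluted spin systems [6].

**Lemma 6.** *Given $B,S$, and $\sigma>0$, there are $d\ge1$ and $\kappa>0$, independent of $J$, with the following property. For any two blocks $H,H'$ satisfying (4) and any $\zeta$ of type $(B,S)$,*

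$$\zeta[H]\preceq\zeta[H']+\sigma G .\tag{5}$$

*If also $\kappa\le1/J$, then*

$$\zeta[H]\preceq(2Se^{2B}/J)^{1/2}\,G .\tag{6}$$

**Proof.** Fix $F$ and $z$, and put

$$V(z)=\sum_{v\in R}\operatorname{Var}_z(v)=\tfrac12\sum_{a,b}\pi_a\pi_b\|v_a-v_b\|^2 .$$

Here $v_a-v_b$ is regarded as a linear polynomial in $v$. For $0\le y\le B$,

$$\operatorname{Var}_{z+yv}(v)=\tfrac12\sum_{a,b}\pi_a\pi_b(v_a-v_b)^2\,\frac{e^{y(v_a+v_b)}}{\bigl(\sum_c\pi_ce^{yv_c}\bigr)^2}.$$

Let $\alpha\in(0,1]$. Approximate $e^t$ on $[-2B,2B]$ and $t^{-2}$ on $[e^{-B}/2,2e^B]$ by polynomials, and substitute them into the last fraction. We obtain a polynomial $q_{ab}(v)$ that differs from the fraction by at most $\alpha$ on $[-1,1]^A$. Its degree is at most some number $d-1$ depending only on $B$ and $\alpha$. On this cube, $|q_{ab}|\le e^{4B}+1$.

By (4), the symmetric bilinear form $\sum_Hq_1q_2-\sum_{H'}q_1q_2$ has norm at most $2\kappa$. Apply it to $q_1=v_a-v_b$ and $q_2=(v_a-v_b)q_{ab}$. Adding the approximation errors, we get

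$$\Bigl|\sum_{v\in H}\operatorname{Var}_{z+yv}(v)-\sum_{v\in H'}\operatorname{Var}_{z+yv}(v)\Bigr|\le\bigl(2\alpha+2\kappa(e^{4B}+1)\bigr)V(z)\le\frac{\sigma^2}SV(z),\tag{7}$$

provided that $\alpha$ and $\kappa$ are small enough.

Let $\zeta^{(t)}$ be $\zeta$ with all Poisson means multiplied by $t$, and put

$$Z_t=\zeta^{(1-t)}[H]+\zeta^{(t)}[H']+\sigma\sqrt t\,G .$$

Differentiating the Poisson and Gaussian laws and using Taylor's formula, we obtain

$$\frac d{dt}\mathsf EF(Z_t)=\mathsf E\Bigl[\frac{\sigma^2}2V(Z_t)+\sum_{j=1}^B\frac{c_j}{j^2}\int_0^j(j-y)\Bigl(\sum_{v\in H'}-\sum_{v\in H}\Bigr)\operatorname{Var}_{Z_t+yv}(v)\,dy\Bigr].$$

This is nonnegative by (7), which proves (5).

For (6), use the same interpolation with $H'$ empty and $\sigma^2=2Se^{2B}/J$. In place of (7), inequalities (3) and (4) give $\sum_H\operatorname{Var}_{z+yv}(v)\le2e^{2B}V(z)/J$. ∎

Next we show that, in the presence of a wide normal variable, it is enough to compare Laplace transforms. The idea that independent noise can create a stochastic ordering appears in [14].

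**Lemma 7.** *Given $\gamma,K>0$, there is $M$ with the following property. Let $Y,Y'$ be centered, with $\mathsf Ee^{4|Y|}\le K$, $\mathsf Ee^{4|Y'|}\le K$, and*

$$\mathsf Ee^{tY'}-\mathsf Ee^{tY}\ge\gamma t^2/2\qquad(|t|\le3).$$

*Then $\mathsf Ef(Y+Mg)\le\mathsf Ef(Y'+Mg)$ for every $f\in\mathcal C$.*

**Proof.** Put $\bar f(y)=\mathsf Ef(y+Mg)$. Affine functions give equality, so we may normalize $\bar f''(0)=1$. By (3), $\bar f''(y)\le e^{2|y|}$. Expanding the square in the normal density gives

$$\bar f''(y)=e^{-y^2/(2M^2)}\int e^{ty}\,\omega(dt)$$

for a probability measure $\omega$. Markov's inequality with $y=\pm M^2$ shows that $\omega\{|t|>3\}\le2e^{-M^2/2}$.

Consider the contribution of $|t|>3$ to $\bar f''(y)$. For $|y|\le M$, it is at most $3e^{-M^2/4}e^{2|y|}$ by the Cauchy–Schwarz inequality. For $|y|>M$, it is at most $\bar f''(y)\le e^{-2M}e^{4|y|}$. In the contribution of $|t|\le3$, dropping the factor $e^{-y^2/(2M^2)}$ causes an error of at most $y^2e^{3|y|}/(2M^2)\le M^{-2}e^{4|y|}$. Thus

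$$\Bigl|\bar f''(y)-\int_{|t|\le3}e^{ty}\,\omega(dt)\Bigr|\le\alpha_Me^{4|y|},\qquad\alpha_M=M^{-2}+e^{-2M}+3e^{-M^2/4}.$$

Integrate twice and take expectations. The affine terms cancel, so

$$\mathsf E\bar f(Y')-\mathsf E\bar f(Y)\ge\int_{|t|\le3}\frac{\mathsf Ee^{tY'}-\mathsf Ee^{tY}}{t^2}\,\omega(dt)-\alpha_MK\ge\frac\gamma2\bigl(1-2e^{-M^2/2}\bigr)-\alpha_MK .$$

The right-hand side is positive for large $M$. ∎

**Lemma 8.** *Given $b>0$ and $\tau\in(0,1]$, there is $r$ such that, for all $r$-similar matrices and every centered $Y$ with $|Y|\le b$,*

$$Y[I]\preceq Y[I']+\tau g[I'].$$

**Proof.** It suffices to show that $Y[R]\preceq Y[R']+\tau G$. The common rows can then be added to both sides, and $\tau G\preceq\tau g[I']$.

*Choice of the borrowed noise.* Put $\gamma=\tau^2/16$ and $\Lambda(t)=\ln\mathsf Ee^{tY}$. We have $0\le\Lambda''\le b^2$ and $|\Lambda'''|\le2b^3$. Hence $\Lambda''(\ln s)/s$ is bounded and Lipschitz on $[e^{-3},e^3]$, with constants depending only on $b$. Approximating it by a Bernstein polynomial gives real numbers $c_j$ with

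$$\Bigl|\Lambda''(t)-\sum_{j=1}^Bc_je^{jt}\Bigr|\le\gamma\quad(|t|\le3),\qquad\sum_j|c_j|\le S,$$

where $B$ and $S$ depend only on $b$ and $\gamma$.

Let $\zeta_+$ and $\zeta_-$ be the Poisson variables of type $(B,S)$ built from the positive and negative parts of the $c_j$. This is an approximate signed Lévy representation (compare [10]). Integrating twice gives

$$\bigl|\ln\mathsf Ee^{t(Y+\zeta_-)}-\ln\mathsf Ee^{t\zeta_+}\bigr|\le\gamma t^2/2\qquad(|t|\le3).$$

Laplace transforms of centered variables are at least 1. Therefore Lemma 7 applies to both ordered pairs

$$\bigl(Y+\zeta_-,\ \ \zeta_++\sqrt{2\gamma}\,g\bigr),\qquad\bigl(\zeta_+,\ \ Y+\zeta_-+\sqrt{2\gamma}\,g\bigr),\tag{8}$$

with a number $M$ depending only on $b$ and $\tau$.

*Choice of the blocks.* Take $J\ge8Se^{2B}/\tau^2$ and $\sigma^2=\tau^2/(8J)$. Take $d$ and $\kappa\le1/J$ from Lemma 6, and put $\lambda=\tau^2/(4M^2)$. Finally, take $r$ and the partitions from Lemma 5.

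Applied to linear forms, Lemma 5(i) shows that the covariance of $\frac\tau2G$ dominates $M^2vv^{\mathsf T}$ for every $v\in R\cup R'$. So $\frac\tau2G$ has the law of $Mgv$ plus an independent normal vector. Condition on everything except this $g$ and the coefficient of $v$. Lemma 7 then shows that, while the summand $\frac\tau2G$ is present, the first variable of either pair in (8) may be replaced by the second on the row $v$. The summand $\frac\tau2G$ is unchanged by this operation, so it can be used for one row after another.

*Replacement.* Adding centered noise gives $Y[R]\preceq Y[R]+\zeta_-[R_1]+\frac\tau2G$. For $j=1,\dots,J$, make the following replacements. Each of them moves the whole sum upward in the order $\preceq$.

1. By (8), replace $Y[R_j]+\zeta_-[R_j]$ with $\zeta_+[R_j]+\sqrt{2\gamma}\,g[R_j]$.
2. By (5), replace $\zeta_+[R_j]$ with $\zeta_+[R'_j]+\sigma G$.
3. By (8), replace $\zeta_+[R'_j]$ with $Y[R'_j]+\zeta_-[R'_j]+\sqrt{2\gamma}\,g[R'_j]$.
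4. If $j<J$, use (5) to replace $\zeta_-[R'_j]$ with $\zeta_-[R_{j+1}]+\sigma G$. If $j=J$, replace it with the normal vector in (6).

What remains is $Y[R']$ plus an independent normal vector. The covariance of this vector is that of $G$ multiplied by at most

$$\tau^2/4+4\gamma+2J\sigma^2+2Se^{2B}/J\le\tau^2.\qquad∎$$

## 7. SIMILARITY OF BOUNDED ORDER

**Theorem 2.** *For every $\eta\in(0,1]$, there are $r$ and $c>0$, depending only on $\eta$ and $p_0$, such that any two $r$-similar error matrices satisfy*

$$\Phi(1,u)\le\Phi'(1+\eta,u)+e^{-cL}\qquad\text{for every penalty }u.$$

**Proof.** Put $\theta=(1+\eta)^{1/4}$ and $\beta=3/(2(\theta-1))$, so that $\beta+\frac32=\theta\beta$. By Remark 1, increasing $r$ allows us to assume that $L$ exceeds any given constant. In particular, we may assume that $c_L\ge1/\theta$.

The variable $Y=\theta^2\beta\xi$ satisfies $1\le|Y|\le b=\theta^2\beta/p_0$. Take $\tau(b,\theta)$ from Lemma 4(ii), and then take $r$ from Lemma 8. Lemmas 3, 8, and 4(ii) give

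$$\theta\beta D\preceq Y[I]\preceq Y[I']+\tau g[I']\preceq\theta^3\beta\,\xi[I'].$$

Apply this to the smooth maximum in Lemma 2. Bound the last smooth maximum by the ordinary maximum, and apply the second inequality of Lemma 3. After division by $\beta L$, we get

$$\Phi(1,u)\le\mathsf E\,\Phi'(\theta^3\Theta,u)\le\Phi'(\theta^4,u)+\frac{2}{p_0}\,\mathsf P[\Theta>\theta].$$

Hoeffding's inequality gives $\mathsf P[\Theta>\theta]\le2e^{-2cL}$ with $c=(\theta-1)^2p_0^2$. For large $L$, the last term is therefore at most $e^{-cL}$. ∎

Because the penalty is arbitrary, Theorem 2 controls distributions as well as means. For $s\ge0$, let $A'_s(X)$ be the set of predictors whose training error rate under $I'$ is within $s$ of the minimum. Define

$$Q^+_{\varepsilon,s}=\mathsf P\Bigl[\max_{a\in A'_s(X)}\delta'(a)\ge\varepsilon\Bigr],\qquad Q^-_{\varepsilon,s}=\mathsf P\Bigl[\min_{a\in A'_s(X)}\delta'(a)\ge\varepsilon\Bigr].$$

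For $s=0$, these are the probabilities of overfitting of the pessimistic and optimistic ERM of [17] on $I'$. The tolerance will be measured in units of the localized deviation

$$W=\frac1L+\mathsf E\max_a\bigl(4\delta'(a)-e(a)\bigr)_+ .$$

**Theorem 3.** *For every $\eta\in(0,1]$, there is $r=r(\eta,p_0)$ such that, for any two $r$-similar matrices, any ERM algorithm on $I$, and any $\varepsilon$,*

$$Q^-_{\varepsilon+\eta W,\ \eta W}-\eta\ \le\ Q_\varepsilon\ \le\ Q^+_{\varepsilon-\eta W,\ \eta W}+\eta .$$

**Proof.** Let $T_\theta=\max_a(\theta\delta(a)-e(a))$. This is a convex function of $\theta$, with $T_0=0$ and $\mathsf ET_\theta\ge0$. Put $h=\eta^2/2$ and

$$S_+=(T_{1+h}-T_1)/h,\qquad S_-=(T_1-T_{1-h})/h .$$

We first show that, for large $r$, for both signs, and for all real $y$,

$$\mathsf P[S_\pm\ge y]\le\mathsf P[S'_\pm\ge y-\eta W]+\eta/2,\tag{9}$$

and that the same holds with $S_\pm$ and $S'_\pm$ interchanged.

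Suppose that this fails along a sequence of pairs with $r\to\infty$. Then $L\to\infty$ by Remark 1. Add an error-free predictor with penalty zero, and apply Theorem 2 with accuracy $1/3$ and penalty $e/3$ on $A$. This shows that eventually $\mathsf E(T_3)_+\le W$. Also $\mathsf E(T'_3)_+\le W$. Hence $\mathsf E|T_\theta|\le2W$ and $\mathsf E|T'_\theta|\le2W$ for $0\le\theta\le3$. Passing to a subsequence, we may assume that $(T_{1-h},T_1,T_{1+h})/W$ and its primed version converge in law.

Fix real numbers $y_\theta$ for $\theta\in\{1-h,1,1+h\}$, and put $u(a)=\min_\theta(e(a)+y_\theta W)/\theta$. Then $u\ge\frac23e-KW$, where $K=2\max_\theta|y_\theta|$. For $t\in[0,1]$, let

$$\psi_I(t)=\mathsf E\max\Bigl\{tW,\ \max_a\bigl(\delta(a)-u(a)\bigr)\Bigr\},$$

and define $\psi_{I'}$ in the same way. The term $tW$ corresponds to an error-free predictor with penalty $-tW$. For any fixed $\alpha\in(0,1]$, Theorem 2 and convexity in the multiplier of $\delta'$ eventually give

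$$\psi_I(t)-\psi_{I'}(t)\le\alpha\,\mathsf E\max\Bigl\{tW,\max_a\bigl(2\delta'(a)-u(a)\bigr)\Bigr\}+e^{-cL}\le\alpha(K+2)W+e^{-cL}.$$

The same bound holds with the matrices interchanged. Since $W\ge1/L$, we conclude that $\psi_I(t)-\psi_{I'}(t)=o(W)$.

The increment $\psi_I(t)-\psi_I(0)$ is the integral over $[0,tW]$ of the distribution function of $\max_a(\delta(a)-u(a))$. Therefore, for each fixed $t\in(0,1]$,

$$\mathsf P[T_\theta\le y_\theta W\text{ for all three }\theta]\le\mathsf P[T'_\theta\le(y_\theta+\theta t)W\text{ for all three }\theta]+o(1),$$

and likewise with the matrices interchanged. So the two limit laws coincide. The Lévy distances between the laws of $S_\pm/W$ and $S'_\pm/W$ then tend to zero. This contradiction proves (9).

If $a$ attains $T_\theta$, then $\delta(a)$ is a subgradient of $T$ at $\theta$. Thus every ERM algorithm satisfies $S_-\le\delta(\mu X)\le S_+$. If $a_\pm$ attains $T'_{1\pm h}$, then $\delta'(a_+)\ge S'_+$ and $\delta'(a_-)\le S'_-$.

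All subgradients of $\theta\mapsto T'_\theta$ on $[1/2,2]$ lie in an interval of length $\Omega=T'_3-T'_2-2T'_{1/2}$, and $\mathsf E\Omega\le W$. Comparing $a_\pm$ with a maximizer at $\theta=1$ gives

$$T'_1-\bigl(\delta'(a_\pm)-e(a_\pm)\bigr)\le h\Omega .$$

By (1) and Markov's inequality, both $a_+$ and $a_-$ lie in $A'_{\eta W}(X)$, except with probability $h/\eta=\eta/2$. Together with (9), this gives

$$Q_\varepsilon\le\mathsf P[S'_+\ge\varepsilon-\eta W]+\eta/2\le Q^+_{\varepsilon-\eta W,\eta W}+\eta,$$

$$Q^-_{\varepsilon+\eta W,\eta W}\le\mathsf P[S'_-\ge\varepsilon+\eta W]+\eta/2\le Q_\varepsilon+\eta.\qquad∎$$

**Remark 2.** Suppose that $W=O(1/L)$, as for a monotonic chain containing a correct predictor. For a small fixed $\eta$, the tolerance $\eta W$ is then less than one training error. In this case Theorem 3 compares exact ERM algorithms.

## 8. TWO MODEL PAIRS OF ERROR MATRICES

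The first pair shows that the tolerance in Theorem 3 cannot be removed in general.

**Theorem 4.** *For every $r\ge1$, there are $\varepsilon>0$ and a sequence of pairs of $r$-similar matrices with $l=k$ such that $Q_\varepsilon\to1$ and $Q'_\varepsilon\to0$ for all ERM algorithms.*

**Proof.** Consider two blocks with $r+1$ columns and $2^r$ rows. The rows of one are the even-weight vectors of $\{0,1\}^{r+1}$, and the rows of the other are the odd-weight vectors. In both blocks, any $r$ columns show every binary pattern once.

Call a block *free* if one of its columns has no error on the training rows. Suppose first that the rows enter the training sample independently with probability $1/2$. The inclusion–exclusion formulas for the probability of being free agree in all terms except the last. That term has absolute value $2^{-(2^r-1)}$ for the even block and $2^{-2^r}$ for the odd block. So the two probabilities differ. Denote them by $s>s'$.

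Build $I$ from $n$ blocks of the kind with probability $s$, and build $I'$ from $n$ blocks of the other kind. Put $t=\lfloor n(s+s')/2\rfloor$. A predictor chooses $t$ blocks and one column in each. It errs according to these columns and nowhere else. Add a predictor $a_0$ and $2\lceil\sqrt n\rceil$ objects on which only $a_0$ errs; $a_0$ makes no other errors. The resulting matrices are $r$-similar.

For $l=k$, the memberships of the rows of any two blocks converge to independent fair coins. By Chebyshev's inequality, the numbers of free blocks are $ns+o(n)$ and $ns'+o(n)$ in probability.

In $I$, with probability tending to 1, some predictor has no training errors while $a_0$ has at least one. ERM then returns a predictor with deviation $t2^{r-1}/k\to(s+s')/2$. In $I'$, with probability tending to 1, every predictor other than $a_0$ has at least $n(s-s')/4$ training errors. ERM then returns $a_0$, whose deviation tends to zero. Take $\varepsilon=(s+s')/4$. ∎

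**Remark 3.** The same pairs show that Theorem 2 fails for $\eta=0$, whatever $r$ is. Put $u(a_0)=3$ and $u(a)=m(a)/k$ for $a\ne a_0$. By (1), $\Phi(1,u)\to0$, while $\Phi'(1,u)$ stays below a negative constant.

The second pair shows that the lengths of the two samples must be comparable.

**Example.** Let $|A|=n\ge3$ and $L=2n-2$. The rows of $I$ are the $n$ vectors with a single zero, together with $n-2$ zero vectors. The rows of $I'$ are the $n$ vectors with a single one, together with $n-2$ all-one vectors. In both matrices, each predictor has $n-1$ errors and each pair has $n-2$ common errors. For $l=1$, direct calculation gives $\Phi(1,0)=(n-1)/k$ and $\Phi'(1,0)=1/k$. So the constant $C_2$ in Theorem 1 must grow as $p_0\to0$.

## CONCLUSIONS

For comparable training and test samples, splitting and pairwise similarity describe the penalized deviation of error rates up to a constant factor. Finer effects exist at every order, and they can change the outcome of exact ERM when predictors are nearly tied. However, the combined effect of all orders above $r$ tends to zero as $r$ grows, uniformly over all error matrices.

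The results have two limitations. First, the proof gives a very large order $r(\eta,p_0)$, and its true growth is unknown. Second, Theorems 2 and 3 are comparison theorems and assume exact equality of the joint error counts. They show that these counts contain the necessary information, but they do not give an efficient way to compute $Q_\varepsilon$ from them. An explicit functional has been obtained only for order 2, in Theorem 1.
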